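\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\begin{document}
\title{Gaussian Relay Channel Capacity to Within\\ One and Two Bits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang, Chung, and Lee on the three-node, single-antenna, full-duplex Gaussian relay channel with independent noises. For all gains and powers, compress-and-forward relaying is within 1 bit/sec/Hz of the cut-set bound. Amplify-and-forward relaying, with the relay silent when the source--relay link is weaker than the direct link, is within 2 bits/sec/Hz.
\end{abstract}

\section{Introduction}
When the capacity of a Gaussian network is unknown, one can still ask for a scheme whose loss is bounded uniformly in the channel parameters. Etkin, Tse, and Wang \cite{ETW} found such a scheme for the two-user interference channel. For the three-node relay channel, Avestimehr, Diggavi, and Tse \cite{ADT} showed that the better of decode-and-forward relaying and direct transmission is within $1$ bit/sec/Hz of the cut-set bound.

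Chang, Chung, and Lee \cite{CCL} proved that the relay does not have to decode. Compress-and-forward (CF) relaying loses at most $1$ bit/sec/Hz. Amplify-and-forward (AF) relaying loses at most $2$ bits/sec/Hz, provided that the relay is switched off when the source--relay link is weaker than the direct link. Their proof solves for the input correlation that maximizes the cut-set bound and clears the resulting radicals. It then checks the sign of a discriminant for CF, and the signs of two cubics and of their first two derivatives for AF. The shorter arguments that we know of, by Zhou and Yu \cite{ZY} and by Jin and Kim \cite{JK}, cover CF on more general channels, but for the present channel they give $\log_2 3\approx1.58$ bits instead of $1$.

In this paper, we prove both results of \cite{CCL}, with the same schemes, upper bound, and constants, without finding the optimal correlation. For CF, the correlation cancels from a weighted sum of the two cuts. For AF, we keep only the stronger of the two paths to the destination and bound the cut-set signal-to-noise ratio (SNR) by twice a harmonic mean. The only information-theoretic facts used are the standard expressions for the cut-set bound and the two achievable rates. No estimate from \cite{CCL} is assumed.

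Section \ref{Sec:Model} describes the channel and the cut-set bound. Section \ref{Sec:CF} proves the one-bit gap for CF, and Section \ref{Sec:AF} proves the two-bit gap for AF.

\section{Gaussian Relay Channel}\label{Sec:Model}
The source sends $X_1$ and the causal full-duplex relay sends $X_2$, with average powers at most $P_1$ and $P_2$. The relay and the destination observe
\begin{align}
Y_2&=h_{21}X_1+Z_2,\\
Y_3&=h_{31}X_1+h_{32}X_2+Z_3.
\end{align}
The gains are fixed complex numbers, and the noises are $\mathcal{CN}(0,1)$, independent of each other and over time. As in \cite{CCL}, the three link SNRs are denoted by
\begin{equation*}
a\triangleq|h_{31}|^2P_1,\quad b\triangleq|h_{32}|^2P_2,\quad c\triangleq|h_{21}|^2P_1 .
\end{equation*}

The cut-set bound \cite{CEG}, \cite[Ch.~16]{EGK} states that the capacity is at most $C^+=\log_2(1+S)$, where
\begin{equation*}
S\triangleq\max_{0\le\rho\le1}\min\left\{(1-\rho^2)(a+c),\;a+b+2\rho\sqrt{ab}\right\}.
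\end{equation*}
Fix a maximizing $\rho\in[0,1]$. The proofs use only the two inequalities
\begin{align}
S&\le(1-\rho^2)(a+c),\label{Eqn:Cut1}\\
S&\le a+b+2\rho\sqrt{ab}.\label{Eqn:Cut2}
\end{align}

\section{Capacity to Within One Bit: CF Relaying}\label{Sec:CF}
With Gaussian inputs and quantization, the CF scheme of \cite{CEG} achieves the rate \cite{HZ,KGG}
\begin{align}
R_{CF}&=\log_2\left(1+a+\frac{bc}{1+a+b+c}\right)\nonumber\\
&=\log_2\frac{(1+a+b)(1+a+c)}{1+a+b+c}.\label{Eqn:RCF}
\end{align}
The arguments in \cite{ZY,JK} treat the two cuts one at a time. Maximizing each cut separately over $\rho$, as in \cite{ZY}, cannot give one bit: for $b=a$ and $c=3a$, the resulting bound exceeds $R_{CF}$ by $\log_2\frac{1+5a}{1+2a}$, which is more than $1$ when $a>1$. We therefore combine the cuts, and show that
\begin{equation}
\Delta_1\triangleq C^+-R_{CF}<1\quad\text{for all }a,b,c\ge0.\label{Eqn:ClaimCF}
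\end{equation}

Since $2\rho\sqrt{ab}\le a+\rho^2b$, (\ref{Eqn:Cut2}) gives
\begin{equation}
S\le 2a+(1+\rho^2)b.\label{Eqn:Cut2b}
\end{equation}
Add $b$ times (\ref{Eqn:Cut1}) to $a+c$ times (\ref{Eqn:Cut2b}). The terms in $\rho^2$ cancel, leaving
\begin{equation}
(a+b+c)S\le2(a+b)(a+c).
\end{equation}
Together with $S\le a+c$, this yields
\begin{align}
(1+a+b+c)(1+S)&\le 2(1+a+b)(a+c)+1+b\nonumber\\
&<2(1+a+b)(1+a+c).
\end{align}
By (\ref{Eqn:RCF}), this is (\ref{Eqn:ClaimCF}), and the proof for CF is complete.

As observed in \cite{CCL}, the constant cannot be lowered. For example, if $a=b$ and $c\to\infty$, then $S\to4a$ and $\Delta_1\to\log_2\frac{1+4a}{1+2a}$, which tends to $1$ as $a\to\infty$.

\section{Capacity to Within Two Bits: AF Relaying}\label{Sec:AF}
The AF scheme of \cite{CCL} has two modes.
\begin{itemize}
\item If $c<a$, the relay is silent, and the rate is $R_{AF}=\log_2(1+a)$.
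\item If $a\le c$, the relay sends $X_{2,i}=gY_{2,i-1}$ at time $i$, where $g=\sqrt{P_2/(1+c)}$.
\end{itemize}
In the second mode, the destination observes
\begin{equation*}
Y_{3,i}=h_{31}X_{1,i}+gh_{32}h_{21}X_{1,i-1}+gh_{32}Z_{2,i-1}+Z_{3,i}.
\end{equation*}
This is a two-tap intersymbol interference channel with white Gaussian noise of variance $(1+b+c)/(1+c)$. When the input and the noise are scaled to unit power, its taps satisfy
\begin{equation}
|H_0|^2=\frac{a(1+c)}{1+b+c},\qquad|H_1|^2=\frac{bc}{1+b+c}.\label{Eqn:Taps}
\end{equation}
A Gaussian input with a flat spectrum achieves \cite{HM,KGG}
\begin{equation}
R_{AF}=\frac1{2\pi}\int_0^{2\pi}\log_2\left(1+|H_0+H_1e^{-jw}|^2\right)dw.\label{Eqn:RAF}
\end{equation}
This is the rate analyzed in \cite{CCL}. We show that, with $R_{AF}$ the rate of the mode in use,
\begin{equation}
\Delta_2\triangleq C^+-R_{AF}<2\quad\text{for all }a,b,c\ge0.\label{Eqn:ClaimAF}
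\end{equation}

\subsection{The case of $c<a$ (silent relay)}
Here the argument is that of \cite{ADT,CCL}. By (\ref{Eqn:Cut1}), $1+S\le1+a+c<2(1+a)$, so $\Delta_2<1$.

\subsection{The case of $a\le c$ (active relay)}
If $c=0$, then $C^+=R_{AF}=0$. Assume $c>0$, and let $m\triangleq\max\{a,b\}$.

We first bound $R_{AF}$ from below. The function $\ln(1+|z|^2)$ has Laplacian $4/(1+|z|^2)^2>0$ on the complex plane, so its mean over a circle is at least its value at the center. Thus $R_{AF}\ge\log_2(1+|H_0|^2)$. The same holds with $H_1$ in place of $H_0$, because $|H_0+H_1e^{-jw}|=|H_1+H_0e^{jw}|$. By (\ref{Eqn:Taps}) and $b\le m$,
\begin{equation}
2^{R_{AF}}\ge1+\max\{|H_0|^2,|H_1|^2\}\ge1+\frac{mc}{1+m+c}.\label{Eqn:Stronger}
\end{equation}

We next bound $S$ from above. Since $a\le c$ and $a,b\le m$, the cuts (\ref{Eqn:Cut1}) and (\ref{Eqn:Cut2}) give
\begin{equation}
S\le\min\left\{2c,\;2m(1+\rho),\;(m+c)(1-\rho^2)\right\}.\label{Eqn:Three}
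\end{equation}
With $r\triangleq(c-m)/(c+m)$, we also have the identities
\begin{equation*}
\frac{4mc}{m+c}=2c(1-r)=2m(1+r)=(m+c)(1-r^2).
\end{equation*}
This number is at least the first term of the minimum in (\ref{Eqn:Three}) if $r\le0$, at least the second if $r\ge\rho$, and at least the third if $0<r<\rho$. Hence
\begin{equation}
(m+c)S\le4mc.\label{Eqn:Harmonic}
\end{equation}

Finally, add $S\le m+c$ to (\ref{Eqn:Harmonic}) and divide by $1+m+c$. Using (\ref{Eqn:Stronger}), we obtain
\begin{equation}
1+S<2+\frac{4mc}{1+m+c}<4\cdot2^{R_{AF}}.
\end{equation}
This proves (\ref{Eqn:ClaimAF}), and the proof for AF is complete.

The first inequality in (\ref{Eqn:Stronger}) is not new. It is the two-tap Gaussian case of the lower bound of Shamai, Ozarow, and Wyner \cite{SOW}. A related estimate appears in algebraic form in \cite{CCL}, where a radical in the closed form of (\ref{Eqn:RAF}) is bounded below by $c|a-b|$. The polynomial calculations that follow it there are replaced here by (\ref{Eqn:Harmonic}).

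The constant $2$ is also the best possible for this scheme, as noted in \cite{CCL}. If $a=b$ and $c\to\infty$, then $S\to4a$ and both tap powers tend to $a$. Since $\log_2|1+e^{jw}|$ has mean zero over a period, the limiting rate is $\log_2a+o(1)$ as $a\to\infty$, and the limiting gap tends to $2$.

\begin{thebibliography}{11}

\bibitem{ETW}
R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5534--5562, Dec. 2008.

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``A deterministic approach to wireless relay networks,'' 2007, arXiv:0710.3777.

\bibitem{CCL}
W.~Chang, S.-Y. Chung, and Y.~H. Lee, ``Gaussian relay channel capacity to within a fixed number of bits,'' 2010, arXiv:1011.5065.

\bibitem{ZY}
L.~Zhou and W.~Yu, ``Capacity of the Gaussian relay channel with correlated noises to within a constant gap,'' 2011, arXiv:1110.4999.

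\bibitem{JK}
X.~Jin and Y.-H. Kim, ``The approximate capacity of the MIMO relay channel,'' 2015, arXiv:1509.01931.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, Sep. 1979.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{HZ}
A.~H{\o}st-Madsen and J.~Zhang, ``Capacity bounds and power allocation for wireless relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~2020--2040, Jun. 2005.

\bibitem{KGG}
G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, pp.~3037--3063, Sep. 2005.

\bibitem{HM}
W.~Hirt and J.~L. Massey, ``Capacity of the discrete-time Gaussian channel with intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~3, pp.~380--388, May 1988.

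\bibitem{SOW}
S.~Shamai (Shitz), L.~H. Ozarow, and A.~D. Wyner, ``Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp.~1527--1539, Nov. 1991.

\end{thebibliography}
\end{document}
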